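# The Price of Decoupled Indices for User Association with Unequal Holding Costs

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how far the Whittle index policy for user association in dense millimeter wave networks can be improved by choosing a better index. We consider every rule in which a base station computes a strictly increasing function of its queue length from its own rate, its own holding cost and the arrival probability. Service probabilities are bounded away from 0 and 1, while the number of stations and the stable load are arbitrary. Let $\kappa$ be the ratio of the largest holding cost to the smallest. We prove that every such rule loses a factor $\Omega(\kappa^{1/3})$ against the optimal policy for arbitrarily large $\kappa$, with at most three stations. The index $C(x+1)^{3/2}$, for holding cost $C$ and queue length $x$, loses only $O(\kappa^{1/3})$. If the rule may be designed for a known cost range $[1,\kappa]$, the best possible factor is $\kappa^{1/7+o(1)}$. The Whittle index can lose $\Omega(\kappa)$. The lower bounds use loads that no single station can carry.

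## I. Introduction

In a dense millimeter wave (mmWave) network, an arriving user is within reach of several base stations (mBSs) and must be assigned to one of them. Index policies are attractive for this task. Each mBS computes one number, and the user joins the mBS with the smallest. No mBS needs to know which others are deployed.

Singh, Borkar and Kasbekar [1] modeled user association as a restless bandit problem with station-dependent holding costs. They proved Whittle indexability under an assumption which implies that each mBS could carry all the traffic alone. In their simulations the Whittle index policy outperforms five other policies, including at arrival probability $0.9$, where no single mBS suffices. This leaves open how far the policy is from optimal, and whether another index of the same kind could close the gap.

In this paper, we find the worst-case exponent of the best such index. We allow any index that is strictly increasing in the queue length and depends otherwise on the arrival probability and the station's own parameters. Service probabilities lie in a fixed interval $[\eta,1-\eta]$, and constants may depend on $\eta$ only.

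1. Every rule loses a factor $\Omega(\kappa^{1/3})$ for arbitrarily large cost spreads $\kappa$ (Theorem 1). The index $C(x+1)^{3/2}$ loses $O(\kappa^{1/3})$, for any number of stations and any stable load (Theorem 3).
2. A rule designed for costs in a known range $[1,\kappa]$ still loses $\kappa^{1/7-o(1)}$, for every large $\kappa$ (Theorem 2). An explicit rule loses $O(\kappa^{1/7}\log^9\kappa)$ (Theorem 4).
3. The Whittle index can lose $\Omega(\kappa)$ with two stations. This is the worst-case order of joining the shortest queue, which ignores the costs (Proposition 1).

The obstruction is a conflict between two tasks. Two nearly saturated stations should keep their backlog at the cheaper one, which calls for an index growing at most linearly. An expensive reserve station should be used once the backlog reaches about the square root of the cost ratio, which calls for a quadratic index. A station cannot tell which task it faces.

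Our hard networks have arrival probability $0.9$ and rates in $[0.4,0.5]$, close to values simulated in [1]. They violate the assumption under which [1] proves indexability, and Remark 2 shows that they must.

Section II reviews prior work and Section III describes the model. Section IV bounds the optimal cost. Section V proves the lower bounds and Section VI the matching upper bounds. Section VII treats the Whittle index and other policies, and Section VIII concludes.

## II. Related Work

### A. Index Policies for Routing

Whittle [2] introduced his index, and Weber and Weiss [3] gave conditions for its optimality in a many-arm limit. Indices for routing to parallel queues were derived by Niño-Mora [4], Argon et al. [5], and Borkar and Pattathil [6]. Shone et al. [7] studied the structure of the resulting heuristic, and [8] is a recent survey.

### B. Limits of Local Rules

Akchen et al. [9] consider a finite-horizon revenue problem with parallel queues. They exhibit an instance in which no local-state index policy is optimal, and show that a greedy index earns half the optimum. Limits of local indices in bandit learning are studied in [10]. Optimizing a worst-case ratio over all local rules is the viewpoint of coordination mechanisms [11] and of local tolls [12], both for static games.

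### C. Differences Between Our Work and Prior Work

The routing papers [1], [4]–[7] analyze particular indices, and the impossibility result in [9] concerns exact optimality. We bound a whole class of indices from below and match the exponents. To the best of our knowledge, no such bounds were known for this problem.

**Remark 1.** Some of our tools are borrowed. Keeping a logarithmic reserve at an expensive queue, as in Lemma 4, is an idea of Kelly and Laws [13] and Teh and Ward [14]. We use the drift method of Hajek [15] and Eryilmaz and Srikant [16] throughout. The formula in Section VII is a discrete-time counterpart of routing indices such as those in [4], [5].

## III. Model, Problem Formulation, and Background

### A. Model and Problem Formulation

We use the model of [1]. There are $K$ stations, initially empty. In slot $n$, a non-anticipating policy selects a station $u_n$, and

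$$X^i_{n+1}=\big(X^i_n+\zeta_{n+1}\mathbf 1\{u_n=i\}-\gamma^i_{n+1}\big)^+ .$$

The variables $\zeta_n$ and $\gamma_n^i$ are independent and Bernoulli, with parameters $p\in(0,1)$ and $r_i$. Given holding costs $C_i>0$, the cost of the policy is

$$J=\limsup_{N\to\infty}\frac1N\sum_{n<N}\mathbb E\sum_i C_iX^i_n .$$

Let $J^*$ be the infimum over all policies. We call $J/J^*$ the *ratio* of the policy and $\max_iC_i/\min_iC_i$ the *spread* of the network.

Write $S_j=r_1+\dots+r_j$. We fix $\eta\in(0,0.4]$ and assume throughout that $r_i\in[\eta,1-\eta]$ and $p<S_K$. The notation $f\lesssim g$ means $f\le Ag$ with $A$ depending only on $\eta$. The letter $c$ denotes positive constants of the same kind.

An **index rule** is a real function $I(x;p,r,C)$, strictly increasing in $x\in\{0,1,\dots\}$. It selects a station minimizing $I_i(X^i_n):=I(X_n^i;p,r_i,C_i)$. Our lower bounds hold for any non-anticipating tie-breaking. Our upper bounds break ties by any fixed order of the stations.

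A **test network** has $p=0.9$, $K\in\{2,3\}$, $r_1,r_2\in[0.4,0.5]$ with $r_1+r_2\ge0.9$, and $r_3=0.45$ if $K=3$. For test networks we take $\eta=0.4$, so all constants are absolute.

**Remark 2.** Suppose that $p/(1-p)<r_i$ for all $i$, as in [1], and let station 1 be the cheapest. Then $r_1-p\ge\eta^2/2$. Sending everyone to station 1 costs $C_1p(1-r_1)/(r_1-p)\lesssim pC_1$, which is $\lesssim J^*$ by Lemma 3. So a constant ratio is trivial under that assumption.

### B. Background on Steady States

If $J<\infty$, the time-averaged laws of $(X_n,u_n)$ are tight. We call a limit point a *steady state* and write it as $(X,u)$, with $X=(X_1,\dots,X_K)$. The next state $X'$ has the same law as $X$, and $\mathbb E\sum_iC_iX_i\le J$ by Fatou's lemma. Under an index rule, $u$ minimizes the index almost surely.

Write $\Delta f=f(X')-f(X)$ and call its conditional mean the *drift*. If $\Delta f$ is integrable, truncation and dominated convergence give $\mathbb E\Delta f=0$. Unless stated otherwise, probabilities refer to a steady state.

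## IV. Bounds on the Optimal Cost

**Lemma 1.** *For all $i$ and all integers $k\ge0$,*

$$r_iP(X_i>k)\le pP(u=i,X_i\ge k),\qquad pP(u=i)\le r_i. \tag{1}$$

*Moreover, with $\Pi=C_u(X_u+1)$,*

$$\eta p\,\mathbb E\Pi\le\mathbb E\sum_iC_iX_i\le p\,\mathbb E\Pi/\eta. \tag{2}$$

*Proof.* Let $Y_i=X_i+\zeta\mathbf 1\{u=i\}$. Equating $P(X_i\ge k)$ and $P(X_i'\ge k)$ gives $r_iP(Y_i=k)=pP(u=i,X_i=k-1)$ for $k\ge1$. Summing gives (1). Summing with weights $k$ gives

$$\mathbb EX_i=p\,\mathbb E\big[\mathbf 1\{u=i\}\big((X_i+1)/r_i-1\big)\big],$$

and (2) follows. ∎

For $m\le 1/\eta+2$, we call stations $1,\dots,m$ the *pool* and set

$$Q=\sum_{i\le m}X_i,\qquad \varepsilon=S_m-p,\qquad \xi=\zeta\mathbf 1\{u\le m\}-\sum_{i\le m}\gamma^i .$$

Then $\Delta Q\ge\xi$, with equality if no pool station is empty. Given $(X,u)$, the variable $\xi$ has mean $-\varepsilon-p\mathbf 1\{u>m\}$ and variance at least $\eta/2$. We write $\varepsilon^\pm=\max\{\pm\varepsilon,0\}$.

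**Lemma 2.** *For all $\theta\ge1$ and $\nu\in[1,\infty]$,*

$$P(Q\le\theta)\lesssim\theta\big(\varepsilon^++1/\nu+P(u>m,\,Q<\nu)\big).$$

*Proof.* Let $b=2(\theta+m+1)$. The claim is trivial if $\nu<b$. Otherwise define $g$ on $[-m,\infty)$ by $g'(z)=\min\{z+m,\;b(1-z/\nu)^+\}$.

This function is nondecreasing. It has $g''=1$ on $[-m,\theta+1]$ and $g''\ge-b/\nu$ almost everywhere. Also $g'(Q)\le b\mathbf 1\{Q<\nu\}$. Hence

$$0\ge\mathbb E[g(Q+\xi)-g(Q)]\ge\frac\eta4P(Q\le\theta)-b\varepsilon^+-bP(u>m,Q<\nu)-\frac{bm^2}{2\nu}.\qquad∎$$

In the next lemma and in Section VI, we label the stations so that $C_1\le\dots\le C_K$. We take $m$ to be the least $j\ge1$ with $S_j\ge p-\eta/2$, so that $m\le1/\eta+1$.

Put $T=C_{m+1}$. If $m=K$, then $\varepsilon>0$, and we put $T=\infty$ and $T\varepsilon^-=0$. We read $1/0$ as $\infty$. The network is *critical* if $\varepsilon\le\eta/2$. In that case $|\varepsilon|\le\eta/2$ and $p\ge\eta/2$.

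**Lemma 3.** *Always $J^*\gtrsim pC_m$. In a critical network,*

$$J^*\gtrsim C_m+T\varepsilon^-+\min\big\{C_1/\varepsilon^+,\sqrt{C_1T}\big\}. \tag{3}$$

*Proof.* Take any policy with $J<\infty$. If $m\ge2$, then (1) gives $pP(u\ge m)\ge p-S_{m-1}>\eta/2$. If $m=1$, then $P(u\ge m)=1$. So (2) gives $J\gtrsim pC_m$.

Now let the network be critical, and put $q=P(u>m)$. By (1) and (2), $\varepsilon^-\le pq\lesssim J/T$. Take $\theta=1+2J/C_1\lesssim J/C_1$. Markov's inequality gives $P(Q\le\theta)\ge1/2$. Lemma 2 with $\nu=\infty$ then yields $1\lesssim(J/C_1)(\varepsilon^++J/T)$, which gives the last term of (3). ∎

**Lemma 4.** *Consider a test network with $C_1\le C_2$, and let $\varepsilon=r_1+r_2-0.9$.*

*(a) If $\varepsilon>0$, then $J^*\lesssim C_1/\varepsilon+C_2\log(1/\varepsilon)$.*

*(b) If $K=3$, all rates are $0.45$ and $C_1=1\le C_3$, then $J^*\lesssim\sqrt{C_3}+C_2\log(2C_3)$.*

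*Proof.* Fix an integer $s\ge1$. Select station 2 if $X_2<s$, and station 1 otherwise, so that $X_2\le s$. Let

$$\varrho=\frac{(1-p)r_2}{p(1-r_2)}\le\frac19,\qquad W=X_1+\sum_{j=1}^{X_2}(1-\varrho^j).$$

Then $X_1\le W\le X_1+s$ and $|\Delta W|\le2$. When $X_1\ge1$, the drift of $W$ equals $-\varepsilon$ if $X_2<s$ and $-\varepsilon+r_2\varrho^s$ if $X_2=s$.

The function $V=((W-s)^+)^2$ satisfies $\Delta V\le2(W-s)^+\Delta W+4$, and $(W-s)^+=0$ when $X_1=0$. Since $V\ge0$ and $V(0)=0$, its time-averaged expected drift is nonnegative.

(a) Take $s=\lceil\log_9(2/\varepsilon)\rceil$. The drift of $V$ is at most $4-\varepsilon(W-s)^+$. So the time average of $\mathbb EX_1$ is at most $s+4/\varepsilon$.

(b) Take $w=\lceil16\sqrt{C_3}\rceil$ and $s=\lceil\log_9w\rceil\le w/2$. When $X_1\ge w$, override the selection by station 3 with probability $1/3$.

An override lowers the drift of $W$ by at least $0.9\cdot0.55\cdot\frac89>\frac38$. So for $X_1\ge1$ that drift is at most $1/w-\frac18\mathbf 1\{X_1\ge w\}$. The drift of $V$ is therefore at most $6-\frac1{16}X_1\mathbf 1\{X_1\ge w\}$. On time average, $\mathbb E[X_1;X_1\ge w]\le96$.

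Station 3 receives a user with probability $\alpha=0.3\cdot\mathbf 1\{X_1\ge w\}$. The drift of $X_3(X_3+1)$ is

$$2\alpha(1-r_3)+2(\alpha-r_3)X_3\le2\alpha-0.3X_3 .$$

So $\mathbb EX_3\lesssim1/w$ on time average, and $J\lesssim w+C_2s+C_3/w$. ∎

## V. Lower Bounds for Every Index Rule

Fix an index rule, and use only test networks, with pool $\{1,2\}$. Define

$$N(t;r,C)=\#\{x\ge0:I(x;0.9,r,C)<t\},\qquad t(T)=I(0;0.9,0.45,T).$$

Write $N_i(t)=N(t;r_i,C_i)$. Thus $I_i(X_i)<t$ exactly when $X_i<N_i(t)$, and $t(T)$ is the index of an empty third station of cost $T$.

**Lemma 5.** *There is an absolute $\delta\in(0,0.01]$ with the following property. Let $\tau\ge10$ and $\varepsilon\le\delta/\tau$. Put $\nu=N_1(t(C_3))$ if $K=3$, and $\nu=\infty$ if $K=2$.*

*(a) If $\tau\le\delta\nu$, then $J\gtrsim\tau\min\{C_1,C_2\}$.*

*(b) If $N_1(t)\le\tau\le\delta\nu$, then $J\gtrsim C_2\min\{N_2(t),\tau\}$.*

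*(c) If $K=3$ and $N_i(t(C_3))\le\tau$ for $i=1,2$, then $J\gtrsim C_3/\tau$.*

*Proof.* We may assume $J<\infty$. Let $A$ be the constant of Lemma 2, and choose $\delta$ with $3A\delta\le1/4$.

(a) Station 3 is selected only when $X_1\ge\nu$. So Lemma 2 gives $P(Q>3\tau)\ge1/2$.

(b) Let $\sigma=\min\{N_2(t),\lfloor\tau/10\rfloor\}$, which we may assume positive. Define

$$F=\psi(X_1)(\sigma-X_2)^+,\qquad\psi(x)=\min\{1,(x/\tau-1)^+\}.$$

If $K=3$, then $N_1(t)<\nu$ implies $t<t(C_3)$. So whenever $\psi(X_1)>0$ and $X_2<\sigma$, station 2 is the only station with index below $t$. It is then selected, and $X_2$ has drift at least $0.4$. When $X_2\ge\sigma$, the drift of $(\sigma-X_2)^+$ is at most $0.5$. The change in $\psi$ contributes at most $\sigma/\tau\le0.1$ to $\Delta F$. Hence

$$0\le0.1-0.4\,P(X_1\ge2\tau,X_2<\sigma)+0.5\,P(X_2\ge\sigma).$$

By the proof of (a), the first probability is at least $1/2-P(X_2\ge\sigma)$. So $P(X_2\ge\sigma)\ge1/9$.

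(c) Let $k=\lfloor\tau\rfloor+1$ and $i\in\{1,2\}$. If $X_i\ge k$, strict monotonicity gives $I_i(X_i)>t(C_3)$, so $u=i$ requires $X_3>0$. By (1), $P(X_i>k)\le2.5J/C_3$. By (2), $P(u=3)\lesssim J/C_3$. Since $2k\le3\tau$, Lemma 2 with cutoff $\infty$ gives

$$1-5J/C_3\le P(Q\le3\tau)\le1/4+O(\tau J/C_3).\qquad∎$$

We now convert these bounds into ratios. Put $\nu(T)=N(t(T);0.45,1)$.

**Lemma 6.** *There is an absolute $c_0>0$ such that the following hold for all $L\ge1$.*

*For (i) and (ii), let $\tau\ge10$, and let $r$ and $r'=0.9-r+\delta/\tau$ lie in $[0.4,0.5]$. Suppose that $N(t(T);r,C)\le\tau$, and put $N'=N(t(T);r',LC)$.*

*(i) The network with rates $(r,r')$ and costs $(C,LC)$ has ratio at least*
$$\frac{c_0L\min\{N',\tau\}}{\tau+L\log\tau}.$$

*(ii) If $N'\le\tau$, adding a third station of cost $T$ gives ratio at least*
$$\frac{c_0T}{C\tau(\tau+L\log\tau)}.$$

*For (iii) and (iv), let all three rates be $0.45$, and let $T,T'\ge1$.*

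*(iii) The costs $(1,1,T)$ give ratio at least $c_0\nu(T)/\sqrt T$.*

*(iv) If $\nu(T)$ is finite and $10\le\nu(T)\le\delta\nu(T')$, the costs $(1,L,T')$ give ratio at least*
$$\frac{c_0L\min\{N(t(T);0.45,L),\,\nu(T)\}}{\sqrt{T'}+L\log 2T'}.$$

*Proof.* For (i) and (ii), divide the bounds of Lemma 5(b) and 5(c) by that of Lemma 4(a).

For (iii), combine Lemma 4(b) with Lemma 5(a), taking $\tau=\delta\nu(T)$. If this value is below 10, use that every ratio is at least 1. If it is infinite, let $\tau\to\infty$.

For (iv), combine Lemma 4(b) with Lemma 5(b), taking $\tau=\nu(T)$ and $t=t(T)$. ∎

In (i), the partner's rate is chosen after the threshold $\tau$. This is why an arbitrary dependence of the index on $p$ and $r$ does not help.

**Theorem 1.** *There is an absolute $c_*>0$ such that, for every index rule, there are arbitrarily large $\kappa$ for which some test network of spread at most $\kappa$ has ratio greater than $c_*\kappa^{1/3}$.*

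*Proof.* Let $c_*=c_0/4$. Suppose that for all $\kappa\ge\kappa_0$, every test network of spread at most $\kappa$ has ratio at most $c_*\kappa^{1/3}$. Fix $L\ge\max\{\kappa_0,2\}$ and put $G=2L^{2/3}$. Choose $\tau_0\ge10$ so that $L\log\tau\le\tau$ for $\tau\ge\tau_0$. For such $\tau$, Lemma 6(i) gives

$$N(t(T);r,C)\le\tau\ \Longrightarrow\ N(t(T);r',LC)\le\tau/G. \tag{4}$$

Suppose that $N(t(T);0.45,C)\le\tau_0G^j$ for an integer $j\ge0$. Apply (4) successively with $\tau=\tau_0G^j,\dots,\tau_0G,\tau_0$. All rates that occur are within $2\delta/\tau_0$ of $0.45$, so each step is legitimate.

The last step involves stations of costs $CL^j$ and $CL^{j+1}$, whose counts are both at most $\tau_0$. If $y=T/(CL^j)\ge L$, Lemma 6(ii) gives a network of spread $y$ and ratio at least $c_0y/(2\tau_0^2)$. This is impossible once $y\ge\Lambda$, for a constant $\Lambda\ge L$ independent of $j$, $C$ and $T$.

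So $T\ge\Lambda L^jC$ forces $N(t(T);0.45,C)>\tau_0G^j$. With $\beta=\log_LG>2/3$ and some $c_1>0$, this yields

$$N(t(T);0.45,C)\ge c_1(T/C)^\beta\qquad\text{whenever }T\ge\Lambda C. \tag{5}$$

By Lemma 6(iii), $\nu(T)$ is finite for large $T$. Choose $M$ with $M^\beta>1/\delta$. Then $\nu(T)\le\delta\nu(MT)$ for infinitely many powers $T$ of $M$. Otherwise we would have $\nu(M^j)=O(\delta^{-j})$, contradicting (5).

For such $T$, apply Lemma 6(iv) to the costs $(1,\sqrt T,MT)$. By (5), the ratio is at least $c_2T^{\beta/2}/\log T$, with $c_2>0$ independent of $T$. The spread is $MT$ and $\beta/2>1/3$, a contradiction. ∎

Theorem 1 plays networks of different spreads against one rule. The next theorem allows a new rule for each cost range.

**Theorem 2.** *For all $\kappa$ above an absolute constant, every index rule has ratio at least $\kappa^{1/7}e^{-O(\sqrt{\log\kappa})}$ on some test network with costs in $[1,\kappa]$. The implied constant is absolute.*

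*Proof.* Let $\rho\ge1$ be the supremum of the ratio over these networks, which we may assume finite. Put

$$M=\exp\sqrt{\log(1/\delta)\log\kappa},\qquad S=M\rho .$$

For large $\kappa$, we have $S\ge10$ and $c_0S/(2\log2\kappa)>\rho$. Suppose that $\kappa>S^7M^2$. If any of the next four claims failed, we would obtain a network with costs in $[1,\kappa]$ and ratio at least $c_0S/(2\log2\kappa)$, which is impossible.

1. If $r\in[0.44,0.46]$, $C\ge1$ and $S^3C\le T\le\kappa$, then $N(t(T);r,C)>S$. Otherwise take $\tau=L=S$. Apply Lemma 6(i) if $N'>S$, and Lemma 6(ii) if $N'\le S$.

2. If $S^4\le T\le\kappa$, then $\nu(T)>T/S^3$. Otherwise apply Lemma 6(i) with $r=0.45$, $C=1$ and $\tau=L=T/S^3$. Here $N'>S$ by claim 1.

3. If $1\le T\le\kappa$, then $\nu(T)\le S\sqrt T$. Otherwise apply Lemma 6(iii).

4. If $S^6M\le T\le T'\le\min\{MT,\kappa\}$, then $\nu(T')<\nu(T)/\delta$. Otherwise apply Lemma 6(iv) with $L=T/S^3\ge\sqrt{T'}$. The minimum there exceeds $S$ by claims 1 and 2.

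Claim 4 leads from $T=S^6M$ to $T=\kappa$ in at most $1+\log\kappa/\log M$ steps. Over these steps, $\nu$ grows by a factor of at most $M/\delta$. Claims 2 and 3 now give

$$\kappa/S^3<\nu(\kappa)\le(M/\delta)\,S\sqrt{S^6M}.$$

So $\kappa<S^7M^{3/2}/\delta$, a contradiction for large $\kappa$. Hence $\rho\ge\kappa^{1/7}M^{-9/7}$. ∎

## VI. Index Rules That Attain the Bounds

### A. Estimates for Regular Rules

Call a rule *regular* if $I(k-1;p,r,C)=h(C,k)$, where

$$Ck\le h(C,k)\le Ck^9\qquad(k\ge1).$$

Give station $i$ the *places* $(i,1),(i,2),\dots$. The place $(i,k)$ has *level* $h(C_i,k)$ and *price* $C_ik$, and it is *occupied* if $X_i\ge k$. Order all places by level, with ties resolved by the station order.

An arriving user takes the first vacant place. Let $H$ be its level. Its price is $\Pi$, and $\Pi\le H$.

**Lemma 7.** *Under a regular rule, the chain is positive recurrent with finite moments, and $J\lesssim p\,\mathbb E\Pi$. If $j\le1/\eta+2$ and $S_j\ge p+\eta/2$, then $P(H>C_jk^9)\lesssim e^{-ck}$ for all integers $k\ge1$.*

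*Proof.* Take any $j$ with $\sigma=S_j-p>0$, and let $t=C_jk^9$. For $i\le j$, let $k_i\ge k$ be the number of places of station $i$ with level at most $t$. Set

$$Z=\sum_{i\le j}(X_i-k_i)^+,\qquad V=\sum_{i\le j}(k_i-X_i)^+,\qquad F=Z+e^{-\theta V}/\theta,$$

where $\theta=\sigma/(2j^2)$. Since $e^{-y}\le1-y+y^2$ for $|y|\le1$,

$$\Delta F\le e^{-\theta V}\big(\Delta(Z-V)+\sigma/2\big)+(1-e^{-\theta V})\Delta Z .$$

The last term is nonpositive, because $Z$ cannot increase when $V>0$. Also $Z-V$ differs from $\sum_{i\le j}X_i$ by a constant.

If $V<k$, stations $1,\dots,j$ are all nonempty, so the drift of $F$ is at most $-(\sigma/2)e^{-\theta V}$. If $V\ge k$, it is at most

$$(1+\sigma/2)e^{-\theta k}-(1-e^{-\theta k})\,\eta\,\mathbf 1\{Z>0\}.$$

First take $j=K$ and $k$ large. The drift is then uniformly negative outside the finite set $\{Z=0\}$. As $F$ has bounded increments, $e^{\alpha F}$ satisfies a geometric drift inequality for small $\alpha>0$. The empty state is accessible from every state. So the chain is positive recurrent with finite moments, $J$ is its stationary cost, and (2) applies.

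For $j$ as in the statement, $\mathbb E\Delta F=0$ gives $P(V=0)\lesssim e^{-ck}$. Finally, $H>t$ implies $V=0$. ∎

If the network is not critical, Lemma 7 with $j=m$ and Lemma 3 give $J\lesssim pC_m\lesssim J^*$. **For the rest of this section, the network is critical and has spread at most $\kappa$.**

Put $\ell=\lceil A_0\log2\kappa\rceil$ and $t_0=\ell^9C_m$. We choose $A_0=A_0(\eta)$ large enough that the errors of the form $e^{-c\ell}$ below are at most $\kappa^{-3}$. If $m<K$, Lemma 7 with $j=m+1$ gives

$$J\lesssim T,\quad\mathbb EH^2\lesssim T^2,\quad P(H>\ell^9T)\lesssim\kappa^{-3},\quad\mathbb E[H;H>\ell^9T]\lesssim C_1. \tag{6}$$

In the next two lemmas we assume $T>t_0$. Let $z_0$ be the number of pool places of level at most $t_0$. Each pool station has at least $\ell$ of them, and $z_0\le mt_0/C_1$.

Call a pool place *low* if its level is below $T$. Low places precede all places outside the pool. Let $\mathcal E$ be the event that some pool station is empty.

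**Lemma 8.** *We have $P(\mathcal E,Q>z_0)\lesssim\kappa^{-3}$. If $\varepsilon>0$, then $\mathbb E(Q-z_0)^+\lesssim1/\varepsilon$.*

*Proof.* A *hole* is a vacant low place that precedes some occupied pool place. Let $D$ be the number of holes. An arrival never creates a hole, and it fills one if $D>0$. Each departure creates at most one hole.

Suppose that $D>0$, and let $i^*$ be the station of the last occupied pool place. A departure from $i^*$ creates no hole. Hence

$$D'\le D-\zeta+\sum_{i\le m,\ i\ne i^*}\gamma^i .$$

The increment on the right is bounded by $m$ in absolute value, and its mean is at most $\varepsilon-\eta\le-\eta/2$. If $D=0$, then $D'\le m$.

So for some $\theta>0$ depending only on $\eta$, we have $\mathbb E[e^{\theta D'}\mid X]\le(1-c)e^{\theta D}+e^{\theta m}$. Iterating from the empty state gives $\mathbb Ee^{\theta D}\lesssim1$.

On $\mathcal E\cap\{Q>z_0\}$, some pool place beyond the first $z_0$ is occupied. The first $\ell$ places of the empty station are then holes, so $D\ge\ell$. This proves the first claim.

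Next we show that $\mathbb E[Q^2;\mathcal E]\lesssim\kappa^2$. If $m<K$, then (1) and (6) give

$$\mathbb EQ^2\lesssim\mathbb E(X_u+1)^2\le\mathbb EH^2/C_1^2\lesssim\kappa^2 .$$

If $m=K$, all places are low. On $\mathcal E$, place number $D+1$ of the empty station is not a hole, so every occupied place has level at most $C_m(D+1)^9$. Thus $Q\le m\kappa(D+1)^9$ on $\mathcal E$, and the bound follows.

Finally, the drift of $Q$ is at most $-\varepsilon+2\cdot\mathbf 1_{\mathcal E}$. The test function $((Q-z_0)^+)^2$ gives

$$2\varepsilon\,\mathbb E(Q-z_0)^+\le m^2+4\,\mathbb E[Q;\mathcal E,Q>z_0].$$

The right side is $\lesssim1$ by the Cauchy–Schwarz inequality. ∎

**Lemma 9.** *For every integer $y\ge1$, with $z=z_0+y$,*

$$P(Q=z)+P(u>m,Q\ge z)\lesssim\varepsilon^-+\min\Big\{\frac1y,\frac1{\varepsilon^+y^2}\Big\}+\kappa^{-3}. \tag{7}$$

*If $m<K$, let $d$ be the number of pool places with level in $(t_0,T)$. If $\omega\ge1$ and $\omega d^2\gtrsim T/C_1$, then*

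$$\mathbb E[\Pi;u>m]\lesssim\omega\ell^9J^*. \tag{8}$$

*Proof.* The bound (7) is trivial for $y<4$. Otherwise let $g$ be the continuous function that vanishes below $z-y/2$, whose derivative rises linearly from 0 to 2 on $[z-y/2,z]$, and whose derivative equals 1 above $z$.

The function $g(w)-2w^2/y$ is concave, and its slope drops by 1 at $z$. With $g'_+$ denoting the right derivative, it follows that

$$g(w+v)-g(w)\le g'_+(w)v+2v^2/y-v^-\mathbf 1\{w=z\}.$$

Let $\mathcal G=\{Q>z_0+y/4\}$. Outside $\mathcal G$ we have $\Delta g(Q)=0$. On $\mathcal G\cap\mathcal E$ we have $\Delta g(Q)\le2$. On $\mathcal G\setminus\mathcal E$ we have $\Delta Q=\xi$.

Moreover, $\mathbb E[\xi^-\mid X,u]\ge\eta^2/2$. For $m\ge2$, this follows by considering two simultaneous departures. For $m=1$, it follows from $p\le1-\eta/2$. Therefore

$$\frac{\eta^2}2P(Q=z,\mathcal E^c)+pP(u>m,Q\ge z,\mathcal E^c)\le2\varepsilon^-+\frac{2m^2}yP(\mathcal G)+2P(\mathcal G\cap\mathcal E).$$

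Lemma 8 gives $P(\mathcal G\cap\mathcal E)\lesssim\kappa^{-3}$ and $P(\mathcal G)\lesssim\min\{1,1/(\varepsilon^+y)\}$. This proves (7).

If $u>m$, all $z_0+d$ low places are occupied. So (7) with $y=d$, together with (3), gives

$$T\,P(u>m)\lesssim T\varepsilon^-+\omega\min\big\{\sqrt{C_1T},C_1/\varepsilon^+\big\}+C_1\lesssim\omega J^*.$$

Since $\mathbb E[\Pi;u>m]\le\ell^9T\,P(u>m)+\mathbb E[H;H>\ell^9T]$, the bound (8) follows from (6). ∎

### B. Unknown Cost Range

**Theorem 3.** *On every network with rates in $[\eta,1-\eta]$, $p<S_K$ and spread at most $\kappa$, the index $C(x+1)^{3/2}$ has ratio $O_\eta(\kappa^{1/3})$.*

*Proof.* The rule is regular, so only critical networks remain. Note that $\ell^9\lesssim\kappa^{1/3}$. If $T\le8t_0$, then (6) and (3) give $J\lesssim\ell^9J^*$. So assume $T>8t_0$.

If $m<K$, put $y=(T/C_1)^{2/3}>4$. The places $(1,k)$ with $y/4<k<y$ have levels in $(T/8,T)$. Thus $d\ge y/2$, and (8) holds with $\omega=1$.

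On $\{u\le m\}$ we have $\Pi\le C_m^{1/3}H^{2/3}$. Also $H^{2/3}\le C_1^{2/3}(Q+1)$ and $z_0\le m(t_0/C_1)^{2/3}$. If $\varepsilon>0$, Lemma 8 therefore gives

$$\mathbb E[\Pi;u\le m]\lesssim\ell^6C_m+\kappa^{1/3}C_1/\varepsilon .$$

If $m<K$, then (6) and the weighted arithmetic–geometric mean inequality give

$$\mathbb E[\Pi;u\le m]\lesssim C_m^{1/3}T^{2/3}=(T/C_1)^{1/3}C_m^{1/3}\big(\sqrt{C_1T}\big)^{2/3}\le\kappa^{1/3}\big(C_m+\sqrt{C_1T}\big).$$

By (3), the smaller of the available bounds is $\lesssim\kappa^{1/3}J^*$. ∎

### C. Known Cost Range

Let $R=\lceil\kappa^{1/7}\rceil\ge2$. For $C\in[1,\kappa]$, define $h$ by the first case that applies:

$$h(C,k)=\begin{cases}Ck,&k\le R&\text{(type 1)},\\ R^2Ck,&Ck\le R^4&\text{(type 2)},\\ R^6+C(2-1/k),&Ck^2\le R^6&\text{(type 3)},\\ R^8+Ck,&\text{otherwise}&\text{(type 4)}.\end{cases} \tag{9}$$

Type 2 levels are at most $R^6$. Type 3 places exist only if $C<R^4$, and their levels lie in $(R^6,2R^6)$. A level exceeds $R^8$ exactly when the place has type 4. It follows directly that $h$ is strictly increasing in $k$ and that the rule is regular.

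**Theorem 4.** *For all $\kappa$ above a constant depending on $\eta$, the rule (9) has ratio $O_\eta(\kappa^{1/7}\log^9\kappa)$ on every network with rates in $[\eta,1-\eta]$, $p<S_K$ and costs in $[1,\kappa]$.*

*Proof.* Again only critical networks remain. Take $\kappa$ so large that $R\ge\max\{4,2\ell^9\}$. We show that $J\lesssim R\ell^9J^*$. By (6) and (3), we may assume $T>4Rt_0$.

*Step 1: users sent outside the pool.* Let $m<K$. Then $T\le R^7$, so $t_0<R^6/4$. The type 1 places of station $m$ give $d\ge R-\ell^9\ge R/2$. Station 1 has at most $\max\{R,t_0/(R^2C_1)\}$ places of level at most $t_0$.

If $T\le2R^6$, the places $(1,k)$ with $k\le T/(2R^2C_1)$ are low. So $d\ge T/(4R^2C_1)-R-1$. Combined with $d\ge R/2$, this gives

$$d\gtrsim R+T/(R^2C_1)\ge\sqrt{T/(RC_1)}.$$

If $T>2R^6$, the places $(1,k)$ with $k\le w:=\max\{R^4/C_1,R^3/\sqrt{C_1}\}$ are low. So $d\ge3w/4-R-1$, and again $d\gtrsim w\ge\sqrt{T/(RC_1)}$.

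In both cases (8) holds with $\omega=R$.

*Step 2: a first bound inside the pool.* Put $k=X_1+1$, so that $h(C_1,k)\ge H$. We claim that $\Pi\le R(C_m+C_1k)$ when $u\le m$. We check this according to the type of the selected place.

- Type 1: $\Pi\le RC_m$.
- Type 2: $C_1k\ge\Pi$, since otherwise $h(C_1,k)\le R^2C_1k<R^2\Pi=H$.
- Type 3: $H>R^6$ forces $C_1k>R^4$, and
$$\Pi\le R^3\sqrt{C_u}\le R(C_m+R^4). \tag{10}$$
- Type 4: the place $(1,k)$ also has type 4, so $C_1k\ge\Pi$.

If $\varepsilon>0$, Lemma 8 now gives

$$\mathbb E[\Pi;u\le m]\lesssim R\big(\ell^9C_m+C_1/\varepsilon\big). \tag{11}$$

*Step 3: a second bound inside the pool.* For $m<K$, we show that

$$\mathbb E[\Pi;u\le m]\lesssim R\ell^9\big(C_m+T\varepsilon^-+\sqrt{C_1T}\big). \tag{12}$$

Type 1 contributes at most $RC_m$. For type 2, $\Pi=H/R^2\le R\sqrt H$, so the contribution is $\lesssim R\sqrt T\le R\sqrt{C_1T}$. For type 4, $H>R^8\ge\ell^9T$, so (6) bounds the contribution by $O(C_1)$. The same argument covers type 3 if $\ell^9T\le R^6$.

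It remains to treat type 3 when $R^6<\ell^9T$. If $C_1\ge R^2$, then $R^4\le R^3\sqrt{C_1}\le\ell^9\sqrt{C_1T}$, and (10) suffices.

So let $C_1<R^2$, and fix a pool station $i$ that has type 3 places. Let $z$ be the number of pool places preceding its first type 3 place. Let $z'$ be the number of pool places of level at most $R^8$.

Each pool place with rank in $(z,z']$ either has type 1, or has type 3 and belongs to a station of cost at least $C_i/2$. Since $R<R^3/\sqrt{C_i}$,

$$z'-z+1\lesssim R^3/\sqrt{C_i}.$$

Counting the places of station 1 with level in $(t_0,R^6]$, and using $R^4/C_1>R^2\ge4R$, we also get

$$z-z_0\ge\tfrac34R^4/C_1-1\ge R^3/(2\sqrt{C_1}).$$

Selecting a type 3 place of station $i$ requires $Q\ge z$. The event $Q>z'$ requires an occupied type 4 place in the pool. By (1) and (6), it has probability $\lesssim P(H>R^8)\lesssim\kappa^{-3}$.

Summing (7) over the values $z,\dots,z'$ of $Q$ shows that a type 3 place of station $i$ is selected with probability

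$$\lesssim\frac{R^3}{\sqrt{C_i}}\Big(\varepsilon^-+\frac{\sqrt{C_1}}{R^3}+\kappa^{-3}\Big).$$

Its price is at most $R^3\sqrt{C_i}$. So the contribution of station $i$ is

$$\lesssim R^6\varepsilon^-+R^3\sqrt{C_1}\lesssim\ell^9\big(T\varepsilon^-+\sqrt{C_1T}\big).$$

Summing over the $m\lesssim1$ pool stations proves (12).

By (3), the smaller of the available bounds (11) and (12) is $\lesssim R\ell^9J^*$. With Step 1, this completes the proof. ∎

## VII. Other Policies for Comparison

The index computed in [1] at state $x$ is the tax $\lambda$ on not admitting that makes both actions equally good at $x$, when smaller states admit and larger states do not. This computation is defined at every load.

Put $a=p(1-r)$, $b=(1-p)r$ and $\varrho=a/b$. Let $v_y=V(y+1)-V(y)$ be the increments of the relative value function, with $v_{-1}=0$, and let $\bar c$ be the average cost. Then

$$\bar c=Cy+av_y-bv_{y-1}\quad(0\le y\le x),\qquad \bar c=Cy+\lambda-rv_{y-1}\quad(y=x,x+1).$$

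With $e_y=v_y-v_{y-1}$, these equations give $e_x=C/r$, $e_{y-1}=C/b+\varrho e_y$ for $1\le y\le x$, and $\lambda=p(v_x-C)$. So the Whittle index is

$$\lambda(x)=pC\Big[\sum_{j=0}^x\varrho^j\Big(\frac1r+\frac{x-j}b\Big)-1\Big]. \tag{13}$$

It is strictly increasing in $x$, so it is an index rule in our sense.

**Proposition 1.** *For every $\kappa\ge1$, there is a two-station test network with costs $(1,\kappa)$ on which the rule (13) has ratio $\Omega(\kappa)$. The same holds for the load based, throughput based and mixed policies of [1].*

*Proof.* Take $r_1=r_2=0.45+\delta/(2\tau)$, with $\tau$ a large integer. Let $t=I_1(\tau)$, so that $N_1(t)=\tau$.

Here $9\le\varrho\le13.5$, so $\lambda(x)$ is within absolute constant factors of $C\varrho^x$. Hence $N_2(t)\ge\tau-O(\log2\kappa)$. The other three policies minimize $x$, $-r/(x+1)$ and $-0.2r-r/(x+1)$, respectively, and for them $N_2(t)=\tau$.

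For large $\tau$, Lemma 5(b) gives $J\gtrsim\kappa\tau$. Lemma 4(a) gives $J^*\lesssim\tau+\kappa\log\tau$. ∎

With a fixed tie-breaking order, the load based policy is the policy of Theorem 3 for equal costs. Its ratio is therefore $O_\eta(\kappa)$ in general. So the Whittle index is no better, in worst-case order, than a rule that ignores the costs.

The greedy index $C(x+1)/r$ has $\nu(T)\ge T-1$. It therefore loses $\Omega(\sqrt\kappa)$, by Lemma 6(iii).

## VIII. Conclusions

We determined how much can be gained by replacing the Whittle index with another strictly increasing index computed from a station's own parameters and the arrival probability. For service probabilities bounded away from 0 and 1, the worst-case loss can be reduced from $\Omega(\kappa)$ to order $\kappa^{1/3}$, and no single rule achieves a smaller order. If the cost range is known, the best loss is $\kappa^{1/7+o(1)}$. Neither of the two rules attaining these exponents uses the arrival probability or the rates.

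A constant ratio therefore requires leaving this class, for instance by sharing information between stations. Our results do not cover non-monotone indices, and our upper bounds do not cover rates that approach 0 or 1.

## References

[1] S. K. Singh, V. S. Borkar, and G. S. Kasbekar, "User association in dense mmWave networks as restless bandits," arXiv:2107.09153, 2021.

[2] P. Whittle, "Restless bandits: Activity allocation in a changing world," *J. Appl. Probab.*, vol. 25A, 1988.

[3] R. R. Weber and G. Weiss, "On an index policy for restless bandits," *J. Appl. Probab.*, vol. 27, 1990.

[4] J. Niño-Mora, "Dynamic allocation indices for restless projects and queueing admission control: A polyhedral approach," *Math. Program.*, vol. 93, 2002.

[5] N. T. Argon, L. Ding, K. D. Glazebrook, and S. Ziya, "Dynamic routing of customers with general delay costs in a multiserver queuing system," *Probab. Eng. Inform. Sci.*, vol. 23, 2009.

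[6] V. S. Borkar and S. Pattathil, "Whittle indexability in egalitarian processor sharing systems," arXiv:1707.02440, 2017.

[7] R. Shone, V. A. Knight, and P. R. Harper, "A conservative index heuristic for routing problems with multiple heterogeneous service facilities," *Math. Methods Oper. Res.*, vol. 92, 2020.

[8] J. Niño-Mora, "Markovian restless bandits and index policies: A review," arXiv:2601.13045.

[9] Y.-C. Akchen, S. A. Bozkurt, and C.-A. Lin, "Recommending services to congestion-averse customers: Near-optimal and constant-factor approximation algorithms," arXiv:2609.30812, 2026.

[10] A. Gore and S. Kalyanakrishnan, "Local indices are not enough: Synchrony and global information in bandit algorithms," arXiv:2611.33056, 2026.

[11] G. Christodoulou, E. Koutsoupias, and A. Nanavati, "Coordination mechanisms," in *Proc. ICALP*, 2004.

[12] R. Chandan, D. Paccagnan, B. L. Ferguson, and J. R. Marden, "Computing optimal taxes in atomic congestion games," in *Proc. NetEcon*, 2019.

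[13] F. P. Kelly and C. N. Laws, "Dynamic routing in open queueing networks: Brownian models, cut constraints and resource pooling," *Queueing Syst.*, vol. 13, 1993.

[14] Y.-C. Teh and A. R. Ward, "Critical thresholds for dynamic routing in queueing networks," *Queueing Syst.*, vol. 42, 2002.

[15] B. Hajek, "Hitting-time and occupation-time bounds implied by drift analysis with applications," *Adv. Appl. Probab.*, vol. 14, 1982.

[16] A. Eryilmaz and R. Srikant, "Asymptotically tight steady-state queue length bounds implied by drift conditions," *Queueing Syst.*, vol. 72, 2012.
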